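# Universal Sparsification for the Unbalanced Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the kernel matrix makes Sinkhorn iterations cheap, but existing guarantees restrict the kernel and cover one pair of marginals at a time. We show that for entropic unbalanced optimal transport with Kullback–Leibler marginal penalties, every nonnegative $n\times n$ kernel can be sparsified once for all marginals. Fix the ratio $\lambda/\varepsilon$ of the marginal penalty to the entropic one, and let $p=\max\{2,1+2\lambda/\varepsilon\}$. We prove that a reweighted set of $O(n\delta^{-p}\log^3(1/\delta))$ entries preserves the cost, in its nonnegative relative-entropy form, within a factor $1\pm\delta$ for all marginals simultaneously. A randomized algorithm achieves this with at most an extra factor $\log n$ in the size. The exponent $p$ is optimal. We also give a one-pass importance sampler whose normalized additive error with $s$ entries is $O((n/s)^{1/p})$ for all marginals, with an extra factor $\sqrt{\log(s/n)}$ when $\lambda=\varepsilon/2$. Apart from that factor, this matches our worst-case lower bound for $2n\le s\le n^{1+c/\log\log n}$. Finally, we show that the worst-case consistency threshold of the Spar-Sink sampling probabilities is $n^{2-\varepsilon/(2\lambda+\varepsilon)}$ entries.

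## 1. Introduction

Optimal transport (OT) compares two measures through the cost of moving one onto the other. Unbalanced optimal transport (UOT) also lets mass appear and disappear, which suits images and noisy data. The entropic versions of both problems are solved by the Sinkhorn algorithm (Cuturi, 2013; Chizat et al., 2018). Each iteration multiplies vectors by an $n\times n$ kernel matrix $K$, and these products dominate the running time.

Many accelerations replace $K$ with a cheaper matrix. They include low-rank approximation (Altschuler et al., 2019), truncation guided by the current potentials (Schmitzer, 2019; Ye et al., 2026), and supports built from sliced plans (Hsieh et al., 2026). Li et al. (2023) proposed Spar-Sink, which samples entries in proportion to an upper bound on the unknown plan. Their goal was to keep about $n$ entries of kernels that may be asymmetric, nearly full-rank, or partly zero. Their main application compares every pair of frames in an echocardiogram under one Wasserstein–Fisher–Rao kernel.

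The theory of this approach has two limitations. First, it restricts the kernel. Li et al. assume a bounded condition number and $\|K\|_2\gtrsim n^\alpha$ for some $\alpha>1/2$. These conditions force $\|K\|_F^2\gtrsim n^{1+2\alpha}$, so a kernel with entries in $[0,1]$ cannot satisfy them with fixed constants as $n\to\infty$. For the semi-relaxed problem, Ouyang et al. (2026) obtain error $O(\varepsilon\sqrt{n/s})$ from $s\gtrsim n\log^4n$ entries. They assume nearly uniform marginals and kernel entries bounded below by a constant. Second, both guarantees concern a fixed pair of marginals. They do not cover reuse of the sparse matrix when the marginals are chosen later, as happens when a transport loss is minimized.

In this paper, we remove both limitations for UOT. Let $\lambda$ and $\varepsilon$ be the marginal and entropic penalties, with $\lambda/\varepsilon$ fixed. Every nonnegative kernel has a *universal sparsifier*: a matrix with $O(n)$ entries that preserves the nonnegative form (1) of the cost to any fixed relative accuracy $\delta$, for all marginals at once. Up to logarithms in $1/\delta$, the worst-case size is
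$$n\,\delta^{-\max\{2,\;1+2\lambda/\varepsilon\}}.$$
For an additive guarantee, we attain this exponent with closed-form sampling probabilities computed in one pass. Relaxing the marginals is essential. In balanced OT, point masses at $i$ and $j$ can be coupled only through the entry $(i,j)$, so no entry can be deleted.

The key observation is that rows and columns with large Sinkhorn scalings carry little transported mass. This bounds most of the unknown plan by a multiple of $K$, whatever the marginals are. It then suffices to control sums of kernel entries over the level sets of the scalings.

Our main theorem is a nonlinear counterpart of linear-size spectral sparsification (Batson et al., 2012), and the proofs borrow from that literature. Repeated partial coloring is used for sparsification by Reis and Rothvoss (2020), and with degree constraints by Lau et al. (2025). Our coloring step combines the projection method of Rothvoss (2017) with the counting condition of Lovett and Meka (2015). Vertex splitting, counting connected sets, and passing from sets to bilinear forms follow Bilu and Linial (2006) and Bansal et al. (2019). Sampling with weights computed from a prefix of the input is in the spirit of Cohen et al. (2016). Our lower bounds adapt ideas used for matching covers (Goel et al., 2012) and cut sketches (Andoni et al., 2016).

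Section 2 reviews UOT, Section 3 describes the algorithms, and Section 4 states the results. The proofs are in the Appendix.

## 2. Background

For a matrix $A$, let $\mathrm{nnz}(A)$ be its number of nonzero entries, $\|A\|_1=\sum_{ij}|A_{ij}|$, and $A(I,J)=A(I\times J)=\sum_{i\in I,j\in J}A_{ij}$. For a vector, $a(I)=\sum_{i\in I}a_i$. The indicator vector of $I$ is $\mathbf 1_I$. Powers and minima of vectors are entrywise, and $\odot$ is the entrywise product. We use $\mathrm{KL}(x\|y)=\sum_i\{x_i\log(x_i/y_i)-x_i+y_i\}$ and the convention $0\cdot\infty=0$. Throughout,
$$\rho=\frac\lambda\varepsilon,\qquad \theta=\frac1{2\rho+1}=\frac{\varepsilon}{2\lambda+\varepsilon},\qquad p=\max\{2,2\rho+1\}.$$

### 2.1 Unbalanced Optimal Transport Problem

A cost matrix $\mathbf C$, possibly with infinite entries, defines the kernel $K=\exp(-\mathbf C/\varepsilon)$. We allow any $K\in\mathbb R_+^{n\times n}$. In units of $\varepsilon$, the entropic UOT cost between $a,b\in\mathbb R_+^n$ is
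$$E_K(a,b)=\min_{T\ge0}\ \mathrm{KL}(T\|K)+\rho\,\mathrm{KL}(T\mathbf 1\|a)+\rho\,\mathrm{KL}(T^\top\mathbf 1\|b).\tag{1}$$
This is the formulation of Chizat et al. (2018). Li et al. (2023) use the shifted value $\mathrm{UOT}_K=\varepsilon(E_K-\|K\|_1)$. For a sparse kernel $\widetilde K$, we always estimate these quantities by the optimal value of the sparse problem, whose cost matrix is $-\varepsilon\log\widetilde K$.

### 2.2 Duality and Sinkhorn Algorithm

Define
$$\Phi_K(u,v)=u^\top Kv+\rho\sum_ia_iu_i^{-1/\rho}+\rho\sum_jb_jv_j^{-1/\rho},\qquad M_K(a,b)=\theta\inf_{u,v>0}\Phi_K(u,v).$$
Convex duality (Chizat et al., 2018) gives
$$E_K(a,b)=\|K\|_1+\rho\|a\|_1+\rho\|b\|_1-(2\rho+1)M_K(a,b).\tag{2}$$
The Sinkhorn algorithm minimizes $\Phi_K$ alternately in $u$ and $v$, in $O(\mathrm{nnz}(K)+n)$ operations per iteration.

For positive $a,b$, the infimum is attained by scalings $u,v\in(0,\infty]^n$ that are infinite exactly on the zero rows and columns of $K$. The optimal plan $T$ and its marginals $r=T\mathbf 1$, $q=T^\top\mathbf 1$ satisfy
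$$T_{ij}=u_iK_{ij}v_j,\qquad r_i=a_iu_i^{-1/\rho},\qquad q_j=b_jv_j^{-1/\rho},\qquad \|T\|_1=M_K(a,b).\tag{3}$$
Thus $M_K$ is the transported mass, and $|\mathrm{UOT}_{\widetilde K}-\mathrm{UOT}_K|=(2\lambda+\varepsilon)|M_{\widetilde K}-M_K|$. A zero coordinate of $a$ or $b$ removes the corresponding row or column from the computation of $M_K$.

The function $M$ is concave, nondecreasing, continuous, and homogeneous of degree one in $(K,a,b)$. For positive scalars $\alpha,\beta$ and positive vectors $x,y$,
$$\begin{aligned}M_K(\alpha a,\beta b)&=(\alpha\beta)^{\rho\theta}M_K(a,b),\\ M_K(a,b)&=M_{\mathrm{diag}(x)K\mathrm{diag}(y)}\big(a\odot x^{-1/\rho},\,b\odot y^{-1/\rho}\big).\end{aligned}\tag{4}$$
In the upper bounds we discard the zero rows and columns of the input kernel. They add the same nonnegative amount to the dense and sparse costs, and the proofs only use that at most $n$ rows and $n$ columns remain.

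## 3. Main Algorithms

By (3), the rows with $u_i>L$ carry mass at most $L^{-1/\rho}\|a\|_1$, and likewise for columns. On all other entries, $T_{ij}\le L^2K_{ij}$. With $d$ entries per row, the resulting error terms are $L^{-1/\rho}$ from truncation and $L^2/d$ from sparsification. They balance at $d^{-\theta}$, which competes with the usual sampling error $d^{-1/2}$. Both algorithms are built on this trade-off.

### 3.1 Sparsification with Exact Row and Column Sums

The cost (1) vanishes exactly when $(a,b)=(K\mathbf 1,K^\top\mathbf 1)$. A sparsifier with relative error must therefore keep every row and column sum of $K$. Algorithm 1 repeatedly deletes a constant fraction of the entries under this constraint.

> **Algorithm 1** (Spar-All). **Input:** $K$ and $d\ge100$.
>
> 1. Set $P\leftarrow K$. While $m:=\mathrm{nnz}(P)>dn$, repeat Steps 2–4.
> 2. Set $D=\lfloor m/(4n)\rfloor$. A nonzero entry is *active* if it is among the $D$ largest of neither its row nor its column. Ties are broken by index.
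> 3. Let $\mathcal X$ be the polytope of arrays $\chi$, supported on the active entries, such that $|\chi_{ij}|\le1$ and $P\odot\chi$ has zero row and column sums. Draw independent $N(0,64)$ variables $g$ on the active entries. Let $\chi$ be the Euclidean projection of $g$ onto $\mathcal X$.
> 4. If at least $m/16$ coordinates of $\chi$ equal $-1$, set $P\leftarrow P+P\odot\chi$.
>
> **Output:** $\widetilde K=P$.

### 3.2 Importance Sparsification in One Pass

Spar-Sink keeps entry $(i,j)$ independently with probability
$$\pi_{ij}=\min\Big\{1,\ \frac{s\,\omega_{ij}}{\sum_{kl}\omega_{kl}}\Big\},\qquad \omega_{ij}=K_{ij}^\theta(a_ib_j)^{\rho\theta},\tag{5}$$
and divides it by $\pi_{ij}$. The weight $\omega_{ij}$ is the mass that the entry would carry if it were alone in its row and column. We discount it by the weight already assigned to that row and column. The positive *reference marginals* $\bar a,\bar b$ below set the scale of the error. For a video, one can take an entrywise upper bound on the frames.

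> **Algorithm 2** (Spar-Load). **Input:** $K$, $\rho$, positive $\bar a,\bar b$, and $s\ge n$.
>
> 1. Set all row loads $R_i$, all column loads $Q_j$, and the total $W$ to zero.
> 2. For each nonzero entry $(i,j)$, in any order, let $z=K_{ij}(\bar a_i\bar b_j)^\rho$ and, with $z/0=\infty$,
> $$w_{ij}=\min\Big\{\frac{z}{(R_iQ_j)^\rho},\ \Big(\frac z{R_i^\rho}\Big)^{\frac1{1+\rho}},\ \Big(\frac z{Q_j^\rho}\Big)^{\frac1{1+\rho}},\ z^\theta\Big\}.$$
> Add $w_{ij}$ to $R_i$, $Q_j$, and $W$.
> 3. Independently set $\widetilde K_{ij}=K_{ij}/\pi_{ij}$ with probability $\pi_{ij}=\min\{1,sw_{ij}/W\}$, and $\widetilde K_{ij}=0$ otherwise.
>
> **Output:** $\widetilde K$ and the scalings $\bar u_i=(\bar a_i/R_i)^\rho$, $\bar v_j=(\bar b_j/Q_j)^\rho$.

The last term in the minimum is the Spar-Sink weight. The expected number of retained entries is at most $s$.

Steps 2 and 3 can share one pass. Give each entry a uniform variable $U_{ij}\in[0,1]$, and store it if $U_{ij}W\le sw_{ij}$. Since $W$ only grows, an entry that fails this test once can be discarded. Retest the stored entries whenever there are $4s$ of them. By Chernoff's bound, at most $2s$ entries pass at any time, except with probability $n^2e^{-s/3}$. Outside this event, the algorithm uses $O(\mathrm{nnz}(K)+n)$ operations and stores $O(s)$ numbers.

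## 4. Theoretical Results

Our main result places no condition on the nonnegative kernel or on the marginals.

**Theorem 1.** *For each $\rho>0$ there is a constant $C_\rho$ such that the following holds for all $K\in\mathbb R_+^{n\times n}$ and $d\ge100$.*

*(i) There is a nonnegative matrix $\widetilde K$, independent of $\rho$, with at most $dn$ nonzero entries, all in the support of $K$, and with the same row and column sums as $K$. Whenever $\delta:=C_\rho(d^{-1}\log^3d)^{1/p}\le1/2$, it satisfies*
$$(1-\delta)E_K(a,b)\le E_{\widetilde K}(a,b)\le(1+\delta)E_K(a,b)\qquad\text{for all }a,b\in\mathbb R_+^n.\tag{6}$$

*(ii) With probability at least $1-1/n$, the output of Algorithm 1 has the same properties with $\delta:=C_\rho(d^{-1}\log n\,\log^2d)^{1/p}$. The algorithm solves $O(\log n)$ convex quadratic programs in expectation.*

For fixed $\rho$, part (i) says that $O(n\delta^{-p}\log^3(1/\delta))$ entries suffice. It is an existence statement, because its construction adds exponentially many constraints to $\mathcal X$.

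If the marginals of interest are far from $(K\mathbf 1,K^\top\mathbf 1)$, the known linear terms in (2) may dominate $E_K$, and (6) is less informative. The guarantee can be recentered at any positive pair.

**Corollary 2.** *Fix $\rho$, positive $\bar a,\bar b$, and $d,\delta$ as in Theorem 1(i). Let $\mathrm{Rem}(a,b)\ge0$ be the remainder of the first-order Taylor expansion of $\mathrm{UOT}_K$ at $(\bar a,\bar b)$. There is $\widetilde K\ge0$ with $\mathrm{nnz}(\widetilde K)\le dn$ such that*
$$|\mathrm{UOT}_{\widetilde K}(a,b)-\mathrm{UOT}_K(a,b)|\le\delta\,\mathrm{Rem}(a,b)\qquad\text{for all }a,b\in\mathbb R_+^n.$$

The value and gradient are thus exact at the reference pair, and the error nearby is of second order.

For Algorithm 2, let $R,Q,W$ denote the final loads and put
$$\overline M(a,b)=W^\theta\Big(\sum_iR_i\frac{a_i}{\bar a_i}\Big)^{\rho\theta}\Big(\sum_jQ_j\frac{b_j}{\bar b_j}\Big)^{\rho\theta},$$
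$$\eta(s)=(20+12\sqrt\ell)\Big(\frac ns\Big)^{1/p},\qquad \ell=\min\Big\{\frac{\rho}{|2\rho-1|},\ \log\frac sn\Big\}.$$

**Theorem 3.** *For every nonzero $K\in\mathbb R_+^{n\times n}$ and every order of its entries, $M_K\le\overline M$ everywhere, and $\overline M(\bar a,\bar b)=W\le5M_K(\bar a,\bar b)$. With probability at least $1-e^{-n}$, both of the following hold.*

*(i) For all $a,b\in\mathbb R_+^n$,*
$$|M_{\widetilde K}(a,b)-M_K(a,b)|\le\eta(s)\,\overline M(a,b).$$

*(ii) For all positive $a\le\bar a$ and $b\le\bar b$, let $(\tilde u,\tilde v)$ be the optimal scalings for $\widetilde K$. Set $L=(s/n)^{\rho\theta}$, $\hat u=\min(\tilde u,L\bar u)$, and $\hat v=\min(\tilde v,L\bar v)$. The optimal plan $T$ for $K$ satisfies*
$$\mathrm{KL}\big(T\,\|\,\mathrm{diag}(\hat u)K\mathrm{diag}(\hat v)\big)\le2(2\rho+1)\,\eta(s)\,W.$$

In particular, the relative error in the transported mass is at most $5\kappa\,\eta(s)$ for all pairs with $\bar a/\kappa\le a\le\bar a$ and $\bar b/\kappa\le b\le\bar b$. Taking $\kappa=1$ covers any single UOT instance. When $\lambda\ge\varepsilon$, we have $\eta(s)\le32(n/s)^{\varepsilon/(2\lambda+\varepsilon)}$.

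We next show that these exponents cannot be improved. Call $\widetilde K$ *$\delta$-accurate* for $K$ if
$$|M_{\widetilde K}(a,b)-M_K(a,b)|\le\delta\|K\|_1\qquad\text{for all }0\le a\le K\mathbf 1,\ \ 0\le b\le K^\top\mathbf 1.\tag{7}$$
Both upper bounds imply this property. Condition (6) forces equal row sums, and $E_K\le(2\rho+1)\|K\|_1$ on the marginals in (7), so (6) implies (7). Algorithm 2 with reference $(K\mathbf 1,K^\top\mathbf 1)$ is $5\eta(s)$-accurate on the event in Theorem 3.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$. In each case below, some $n\times n$ kernel has no $\delta$-accurate nonnegative matrix with at most $dn$ nonzero entries, whatever their positions and values.*

*(i) $\rho\le1/2$, $n\ge8d$, and $\delta=c\,d^{-1/2}$.*

*(ii) $\rho>0$, $n\ge C$, $d\le n^{c/\log\log n}$, and $\delta=c\,d^{-\theta}$.*

*(iii) $\rho>0$, $n\ge d\,e^{C\sqrt{\log d}}$, and $\delta=d^{-\theta}e^{-C\sqrt{\log d}}$.*

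*In cases (ii) and (iii), any encoding of kernels from which $M_K$ can be recovered to the accuracy in (7) needs $\Omega(dn)$ bits in the worst case.*

For fixed $\rho\ne1/2$, the best worst-case accuracy with $s$ entries is therefore of exact order $(n/s)^{1/p}$ when $2n\le s\le n^{1+c/\log\log n}$. Cases (i) and (iii) show that the exponent stays optimal almost up to $s=n^2$. The bit bound applies equally to low-rank and other compressed representations.

Finally, we determine what the original probabilities achieve on unrestricted kernels.

**Proposition 5.** *Fix $\rho$ and sample according to (5). If $s/n^{2-\theta}\to\infty$ as $n\to\infty$, then $M_{\widetilde K}(a,b)/M_K(a,b)\to1$ in probability for every sequence of nonzero kernels and positive marginals. If $s/n^{2-\theta}\to0$, this fails for a sequence of doubly stochastic kernels with $a=b=\mathbf 1$.*

The running loads in Algorithm 2 thus lower the worst-case sample size from $n^{2-\theta}$ to $n$, with preprocessing time of the same order.

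## 5. Concluding Remarks

For fixed $\lambda/\varepsilon$, one kernel of linear size serves all marginals in entropic UOT, and the optimal power of $1/\delta$ is $\max\{2,1+2\lambda/\varepsilon\}$. Two logarithmic gaps remain: the factor $\log^3(1/\delta)$ in Theorem 1(i), and the factor $\sqrt{\log(s/n)}$ in Theorem 3 at $\lambda=\varepsilon/2$.

These are worst-case results, and we have not tested the algorithms numerically. By Theorem 4, substantially smaller universal sparsifiers for $\lambda\gg\varepsilon$ must use further structure in the kernel.

## Appendix A. Technical Details

Both upper bounds start from one inequality. Let $a,b>0$, and let $(u,v)$ be optimal for a kernel $A$. For $L\ge1$, put
$$I_\sigma=\{i:u_i>\sigma\},\quad J_\tau=\{j:v_j>\tau\},\quad \hat u=\min(u,L),\quad \hat v=\min(v,L).$$
Truncation does not increase $u^\top Av$, and $\hat u=\int_0^L\mathbf 1_{I_\sigma}\,d\sigma$. Hence, for any kernel $A'$,
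$$\Phi_{A'}(\hat u,\hat v)\le\inf\Phi_A+\rho L^{-1/\rho}\{a(I_L)+b(J_L)\}+\int_0^L\!\!\int_0^L|(A'-A)(I_\sigma,J_\tau)|\,d\sigma\,d\tau.\tag{8}$$
Given a parameter $\gamma\in(0,1]$, we always choose
$$L=\gamma^{-\rho\theta},\qquad\text{so that}\qquad L^{-1/\rho}=\gamma L^2=\gamma^\theta.\tag{9}$$

### A.1 Proof of Theorem 1

Let $P\ge0$ have row sums $\mu$ and column sums $\nu$. Call $\Delta$ a *$\gamma$-perturbation* of $P$ if its row and column sums vanish, $|\Delta_{ij}|\le P_{ij}$, and for all sets $I,J$,
$$\Delta(\mathcal R)^2\le\gamma\,P(\mathcal R)\{\mu(I)+\nu(J)\}\qquad\text{for }\mathcal R\in\{I\times J,\ I\times J^c,\ I^c\times J\}.\tag{10}$$
We need two lemmas. The first shows that such perturbations preserve the cost.

**Lemma 6.** *Let $\Delta$ be a $\gamma$-perturbation of $P$, with $\gamma$ small enough in terms of $\rho$. For all $a,b\ge0$,*
$$|E_P-E_{P+\Delta}|\le C\{\gamma\log^2(1/\gamma)\}^{1/p}\max\{E_P,E_{P+\Delta}\},$$
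*where $C$ depends only on $\rho$.*

*Proof.* Constants in this proof depend only on $\rho$. By continuity, assume $a,b>0$. Take $\gamma$ small enough that $L\ge2$. Let $A\in\{P,P+\Delta\}$ be the kernel with the larger cost $B$, and let $A'$ be the other. They have the same row and column sums, so (2) gives $E_A-E_{A'}=\inf\Phi_{A'}-\inf\Phi_A$. It remains to bound the last two terms of (8).

*Step 1: the cost controls the scalings.* Define
$$\psi(t)=t\log t-t+1,\qquad \varphi(t)=\rho(t^{1/\rho}-1)-\log t,\qquad h(t)=\min\{1,|t-1|\}.$$
Substituting (3) into (1) gives
$$B=\sum_{ij}A_{ij}\big[\psi(u_iv_j)+u_iv_j\{\varphi(u_i)+\varphi(v_j)\}\big].$$
The function $\varphi$ is positive away from $1$, has $\varphi''(1)=1/\rho$, and diverges at $0$ and $\infty$. Thus $\varphi(t)\ge c\,h(t)^2$ for all $t>0$. Also, $\varphi(t)\ge c\,t^{1/\rho}$ for $t\ge2$.

If $u_iv_j\le1/2$, the bracket is at least $\psi(1/2)>0$. Otherwise it is at least $\{\varphi(u_i)+\varphi(v_j)\}/2$. In both cases it is at least $c\{h(u_i)^2+h(v_j)^2\}$. Using also $a_i=r_iu_i^{1/\rho}$, we obtain
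$$\sum_i\mu_ih(u_i)^2+\sum_j\nu_jh(v_j)^2\le CB,\qquad a(I_2)+b(J_2)\le CB.\tag{11}$$
The middle term of (8) is therefore at most $C\gamma^\theta B$.

Let $I'_\sigma=I_\sigma$ for $\sigma>1$ and $I'_\sigma=I_\sigma^c$ for $\sigma<1$. Define $J'_\tau$ likewise, and put $H_1(\sigma)=\mu(I'_\sigma)$ and $H_2(\tau)=\nu(J'_\tau)$. By (11), for $k=1,2$,
$$H_k(t)\le\frac{CB}{h(t)^2},\qquad\int_0^2|t-1|\,H_k(t)\,dt\le CB.\tag{12}$$

*Step 2: the square $\sigma,\tau<2$.* Since the row and column sums of $\Delta$ vanish, complementing a set only changes the sign of a rectangle sum. Also $P(I'_\sigma,J'_\tau)\le\min(H_1,H_2)$. Hence (10) and $|\Delta_{ij}|\le P_{ij}$ give
$$|\Delta(I_\sigma,J_\tau)|=|\Delta(I'_\sigma,J'_\tau)|\le\min\big\{H_1,\ H_2,\ \sqrt{2\gamma H_1H_2}\big\}.$$
Write $\alpha=|\sigma-1|$ and $\beta=|\tau-1|$. Where $\beta\le\sqrt\gamma\,\alpha$, the bound $H_1$ integrates to at most $2\sqrt\gamma\int_0^2\alpha H_1\,d\sigma\le C\sqrt\gamma B$. The region $\alpha\le\sqrt\gamma\,\beta$ is symmetric. Elsewhere, use
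$$\sqrt{2\gamma H_1H_2}\le\sqrt\gamma\Big(\frac\alpha\beta H_1+\frac\beta\alpha H_2\Big).$$
On this last region, $\int d\tau/\beta\le2\log(1/\gamma)$ for each $\sigma$, and symmetrically. By (12), the square contributes at most $CB\sqrt\gamma\log(1/\gamma)$.

*Step 3: the region $2\le\sigma\le L$, $\tau\le\sigma$.* Put $G=\sigma^{-1-1/\rho}$. By (3) and (11),
$$A(I_\sigma,J_\tau)\le\frac{r(I_\sigma)}{\sigma\tau}\le\frac{CBG}{\tau}.\tag{13}$$
We claim that $P(I_\sigma,J_\tau)\le CBG/\tau$ also holds when $A=P+\Delta$. If $\tau\notin(1/2,2)$, then (10) and (12) give $P(\mathcal R)\le A(\mathcal R)+\sqrt{C\gamma B\,P(\mathcal R)}$ for $\mathcal R=I_\sigma\times J_\tau$. Thus $P(\mathcal R)\le2A(\mathcal R)+C\gamma B$. Since $\gamma=L^{-2-1/\rho}\le G/\tau$, the claim follows from (13). For $\tau\in(1/2,2)$, use $J_\tau\subseteq J_{1/2}$.

The claim, (10), and (12) now give
$$|\Delta(I_\sigma,J_\tau)|\le CB\min\Big\{\frac G\tau,\ \frac{\sqrt{\gamma G/\tau}}{h(\tau)}\Big\}.$$
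Use the first bound when $|\tau-1|\le\gamma$ and the second elsewhere. The integral over $\tau\in(0,\sigma]$ is then at most $CB\sqrt{\gamma G}\{\sqrt\sigma+\log(1/\gamma)\}$. The whole region contributes at most
$$CB\sqrt\gamma\int_2^L\sigma^{-1/(2\rho)}\{1+\sigma^{-1/2}\log(1/\gamma)\}\,d\sigma.$$
If $\rho\le1/2$, this integral is at most $C\log(1/\gamma)$. If $\rho>1/2$, set $\xi=1-1/(2\rho)\in(0,1)$. The integral is then at most $C\{L^\xi+L^{\xi/2}\log(1/\gamma)\}\le CL^\xi$, and $\sqrt\gamma L^\xi=\gamma^\theta$.

The remaining region follows by exchanging rows and columns. The total error is at most $CB\{\gamma^\theta+\sqrt\gamma\log(1/\gamma)\}$, which implies the stated bound. ∎

The second lemma constructs a perturbation that deletes many entries.

**Lemma 7.** *Let $m=\mathrm{nnz}(P)>100n$ and $D=\lfloor m/(4n)\rfloor$.*

*(i) There is a $(6400\log D/D)$-perturbation $\Delta$ of $P$ with $\mathrm{nnz}(P+\Delta)\le15m/16$.*

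*(ii) A draw in Algorithm 1 is accepted with probability at least $1/16$. With probability at least $1-24n^{-10}$, the matrix $P\odot\chi$ is a $(6400\log n/D)$-perturbation of $P$.*

*Proof.* The number of active entries is $m'\ge m-2nD\ge m/2\ge50n$, and $25\le D\le n$. Set $\Gamma=D$ in part (i) and $\Gamma=n$ in part (ii).

*Step 1: a graph of bounded degree.* Sort the nonzero entries of each row in decreasing order, and cut the list into consecutive groups of size $D$, the last possibly smaller. Call each group after the first a *port*. Let $\beta_z$ be the total weight of the group preceding port $z$. Do the same for columns.

Every entry of port $z$ is at most $\beta_z/D$. The numbers $\beta_z$ for the ports of row $i$ sum to at most $\mu_i$, and similarly for columns. Each active entry joins a row port to a column port, giving a graph of maximum degree at most $D$.

For $k\in\mathbb Z$, let $\mathcal G_k$ consist of the edges $e$ with $2^{-k-1}<P_e\le2^{-k}$ and their endpoints. If $z\in\mathcal G_k$, then $2^{-k}<2\beta_z/D$. Therefore
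$$\sum_{k:\,z\in\mathcal G_k}2^{-k}\le4\beta_z/D.\tag{14}$$

*Step 2: sufficient constraints.* For every $k$ and every connected vertex set $U$ of $\mathcal G_k$, consider three sets $F$ of edges of $\mathcal G_k$: those with both ends in $U$, those with only the row end in $U$, and those with only the column end in $U$. For each nonempty such $F$, consider the constraint
$$\Big|\sum_{e\in F}P_e\chi_e\Big|\le40\sqrt{|U|\log\Gamma}\,\Big(\sum_{e\in F}P_e^2\Big)^{1/2}.\tag{15}$$
Suppose $\chi\in\mathcal X$ satisfies all these constraints, and let $\Delta=P\odot\chi$. Then $\Delta(F)^2\le1600\,|U|\,2^{-k}P(F)\log\Gamma$.

Given $I,J$, mark the ports of the rows in $I$ and the columns in $J$. In each $\mathcal G_k$, take the connected components $U$ of the subgraph induced by the marked ports. For each rectangle $\mathcal R$ in (10), the sets $F$ of the corresponding type partition the active entries of $\mathcal R$. Cauchy–Schwarz and (14) give
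$$\Delta(\mathcal R)^2\le1600\log\Gamma\cdot P(\mathcal R)\sum_{k,U}|U|2^{-k}\le\frac{6400\log\Gamma}{D}\,P(\mathcal R)\{\mu(I)+\nu(J)\}.$$
Thus $\Delta$ is a perturbation of the required quality.

*Step 3: few constraints are reached.* In part (i), let $\chi(g)$ be the projection of $g$ onto the subset of $\mathcal X$ satisfying (15). In part (ii), project onto $\mathcal X$ itself. Both polytopes are symmetric, so $\chi(g)$ is odd and $1$-Lipschitz. By Gaussian concentration, a given constraint is tight or violated with probability at most
$$2\exp(-1600|U|\log\Gamma/128)\le2\Gamma^{-12|U|}.$$
There are at most $2m'$ pairs $(k,z)$ with $z\in\mathcal G_k$. A connected set of size $j$ containing $z$ is traced by a walk of length $2(j-1)$ around a spanning tree. So there are at most $D^{2(j-1)}$ such sets. The number $N_0$ of tight or violated constraints satisfies
$$\mathbb EN_0\le12m'\sum_{j\ge1}D^{2(j-1)}\Gamma^{-12j}\le24m'\Gamma^{-12}.$$
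This is at most $m'/32$ in both parts, and at most $24n^{-10}$ in part (ii).

*Step 4: many entries are deleted.* Let $f$ be the dimension of the face containing $\chi(g)$ in its relative interior. Almost everywhere, the derivative of $\chi$ is the orthogonal projector onto the direction space of that face, so its divergence is $f$. As in Meyer and Woodroofe (2000), Gaussian integration by parts yields
$$64\,\mathbb Ef=\mathbb E\langle g,\chi(g)\rangle\le\mathbb E\|g\|_1\le8m'.$$
If $N_1$ coordinates of $\chi$ equal $\pm1$, then $f\ge m'-2n-N_0-N_1$. It follows that $\mathbb EN_1\ge m'/2$. By symmetry, the expected number of coordinates equal to $-1$ is at least $m'/4\ge m/8$. This number never exceeds $m$, so it is at least $m/16$ with probability at least $1/16$. Both parts follow. ∎

*Proof of Theorem 1.* For (i), apply Lemma 7(i) until at most $dn$ entries remain. The construction does not involve $\rho$. It keeps nonnegativity and all row and column sums, and it never enlarges the support.

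Number the steps backward, starting from $k=0$ for the last one. Then $D_k\ge(d/5)(16/15)^k$. If $C_\rho$ is large enough, the condition $\delta\le1/2$ makes Lemma 6 applicable at every step. Step $k$ changes the cost by a factor between $1-\delta_k$ and $(1-\delta_k)^{-1}$, where $\delta_k\le C(D_k^{-1}\log^3D_k)^{1/p}$. Since $D_k$ grows geometrically,
$$\sum_k\delta_k\le C'(d^{-1}\log^3d)^{1/p},$$
with $C'$ depending only on $\rho$. Multiplying the factors proves (6).

For (ii), the same argument applies with $\log n\,\log^2D_k$ in place of $\log^3D_k$. If any step is needed, then $n>100$. There are at most $16\log n+1$ accepted draws, and at most $16$ times as many draws in expectation. Each draw violates (15) with conditional probability at most $24n^{-10}$. The total failure probability is below $1/n$. ∎

*Proof of Corollary 2.* Let $\overline T$ and $(x,y)$ be the optimal plan and scalings at $(\bar a,\bar b)$, and let $\bar r,\bar q$ be the marginals of $\overline T$. Apply Theorem 1(i) to $\overline T$ to obtain $\widetilde T$, and set $\widetilde K=\mathrm{diag}(x)^{-1}\widetilde T\,\mathrm{diag}(y)^{-1}$.

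Write $a'=a\odot x^{-1/\rho}$ and $b'=b\odot y^{-1/\rho}$. By (2) and (4), there is one affine function $\mathcal L$ such that
$$\mathrm{UOT}_K(a,b)=\mathcal L(a,b)+\varepsilon E_{\overline T}(a',b'),\qquad \mathrm{UOT}_{\widetilde K}(a,b)=\mathcal L(a,b)+\varepsilon E_{\widetilde T}(a',b').$$
Moreover, $0\le E_{\overline T}(a',b')\le\rho\,\mathrm{KL}(\bar r\|a')+\rho\,\mathrm{KL}(\bar q\|b')$, and the right side vanishes to second order at $(\bar a,\bar b)$. Hence $\mathrm{Rem}(a,b)=\varepsilon E_{\overline T}(a',b')$, and (6) gives the result. ∎

### A.2 Proof of Theorem 3

We first treat a normalized kernel.

**Lemma 8.** *Let $P\ge0$, $\|P\|_1\le1$, and $s\ge n$. Form $\widetilde P$ by keeping entries independently with probabilities $\pi_{ij}\ge\min\{1,sP_{ij}\}$ and dividing them by $\pi_{ij}$. With probability at least $1-e^{-n}$,*
$$|M_{\widetilde P}(a,b)-M_P(a,b)|\le\eta(s)\qquad\text{for all }a,b\ge0\text{ with }\|a\|_1,\|b\|_1\le1.$$
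*On the same event, for all positive such $a,b$, the optimal scalings of $\widetilde P$ truncated at $L=(s/n)^{\rho\theta}$ satisfy $\Phi_P(\hat u,\hat v)\le\inf\Phi_P+2(2\rho+1)\eta(s)$.*

*Proof.* Put $\gamma=n/s$ and $\Delta=\widetilde P-P$. The entries of $\Delta$ are independent, centered, bounded in absolute value by $1/s$, and have variances at most $P_{ij}/s$. Apply Bernstein's inequality to each of the at most $4^n$ rectangles. Except with probability $2\cdot4^ne^{-4n}\le e^{-n}$, all of them satisfy
$$|\Delta(\mathcal R)|\le\sqrt{8\gamma P(\mathcal R)}+3\gamma.$$
Substituting $P(\mathcal R)\le\widetilde P(\mathcal R)+|\Delta(\mathcal R)|$ and using $\sqrt{8\gamma t}\le t/2+4\gamma$ gives
$$|\Delta(\mathcal R)|\le6\sqrt{\gamma\min\{P(\mathcal R),\widetilde P(\mathcal R)\}}+14\gamma.\tag{16}$$

Fix positive $a,b$. Let $A$ be either of $P,\widetilde P$, with optimal scalings $(u,v)$, and let $A'$ be the other. By (3),
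$$\iint A(I_\sigma,J_\tau)\max(\sigma,\tau)^{1/\rho}\,d\sigma\,d\tau\le\sum_{ij}A_{ij}u_iv_j\big(u_i^{1/\rho}+v_j^{1/\rho}\big)\le2.$$
The integral of $\max(\sigma,\tau)^{-1/\rho}$ over $[0,L]^2\setminus[0,1]^2$ is $2\Lambda$, where
$$\Lambda=\int_1^Lt^{1-1/\rho}\,dt\le\ell\max\{1,L^{2-1/\rho}\}.$$
By (9), $\gamma\Lambda\le\ell\gamma^{2/p}$. On $[0,1]^2$, bound the minimum in (16) by $\|P\|_1\le1$. Elsewhere, bound it by $A(I_\sigma,J_\tau)$ and apply Cauchy–Schwarz. This gives
$$\int_0^L\!\!\int_0^L|\Delta(I_\sigma,J_\tau)|\,d\sigma\,d\tau\le6\sqrt\gamma\,(1+2\sqrt\Lambda)+14\gamma L^2\le\eta(s).$$
The middle term of (8) is at most $2\rho\gamma^\theta\le2\rho\,\eta(s)$. Thus
$$\Phi_{A'}(\hat u,\hat v)\le\inf\Phi_A+(2\rho+1)\eta(s).$$
Using both choices of $A$ proves both statements. The first extends to nonnegative marginals by continuity. ∎

*Proof of Theorem 3.* For an entry $e=(i,j)$, let $R_e$ be the larger of $w_e$ and the row load just before $e$ is processed. Define $Q_e$ likewise. The formula in Algorithm 2 solves
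$$w_eR_e^\rho Q_e^\rho=K_e(\bar a_i\bar b_j)^\rho.\tag{17}$$
Indeed, the left side is the maximum of four increasing functions of $w_e$, so the solution is the minimum of the four separate solutions.

Let $\overline T$ be the optimal plan at $(\bar a,\bar b)$, with marginals $\bar r,\bar q$. By (3), the right side of (17) equals $\overline T_e(\bar r_i\bar q_j)^\rho$. So every entry satisfies at least one of
$$w_e\le\overline T_e,\qquad R_e\le\bar r_i,\qquad Q_e\le\bar q_j.$$
After the last entry of row $i$ with $R_e\le\bar r_i$ is processed, the row load is at most $2\bar r_i$. Entries of the second kind therefore have total weight at most $2\|\overline T\|_1$, and so do entries of the third kind. Hence $W\le5M_K(\bar a,\bar b)$.

The final loads are at least $R_e$ and $Q_e$, so (17) also gives $\bar u_iK_e\bar v_j\le w_e$. Thus $P=\mathrm{diag}(\bar u)K\mathrm{diag}(\bar v)/W$ satisfies the assumptions of Lemma 8 with the probabilities of Algorithm 2. By (4),
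$$M_K(a,b)=W\,M_P(a',b'),\qquad a'_i=\frac{R_ia_i}{W\bar a_i},\quad b'_j=\frac{Q_jb_j}{W\bar b_j},$$
and the same identity relates $\widetilde K$ to $\widetilde P$.

Now $\overline M(a,b)=W(\|a'\|_1\|b'\|_1)^{\rho\theta}$. Normalize $a',b'$ to have unit mass, using (4); the case of a zero vector is trivial. Evaluating $\Phi_P$ at $(\mathbf 1,\mathbf 1)$ gives $M_K\le\overline M$, and Lemma 8 gives (i).

In (ii), we already have $\|a'\|_1,\|b'\|_1\le1$. Lemma 8 gives $\Phi_K(\hat u,\hat v)-\inf\Phi_K\le2(2\rho+1)\eta(s)W$. Expanding with (3) shows that this difference equals
$$\mathrm{KL}\big(T\,\|\,\mathrm{diag}(\hat u)K\mathrm{diag}(\hat v)\big)+\rho\,\mathrm{KL}(r\|a\odot\hat u^{-1/\rho})+\rho\,\mathrm{KL}(q\|b\odot\hat v^{-1/\rho}),$$
since the logarithmic terms cancel. This proves (ii). ∎

### A.3 Proof of Theorem 4

A matching is *induced* if no other edge of the graph joins two of its vertices. An *$(N,t,\alpha)$-graph* is a bipartite graph with $N$ vertices on each side whose edges are partitioned into $t$ induced matchings, each of size at least $\alpha N$. Such graphs go back to Ruzsa and Szemerédi (1978).

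**Lemma 9.** *Suppose an $(N,t,\alpha)$-graph exists with $2N\le n$ and $t\ge8d/\alpha$. Then the sparsity and encoding conclusions of Theorem 4 hold with $\delta=\alpha^2d^{-\theta}/500$.*

*Proof.* Taking disjoint copies, assume $n/4\le N\le n/2$. Keep only $t=\lceil8d/\alpha\rceil\le9d/\alpha$ matchings. Then
$$dn\le\alpha Nt/2,\qquad \delta<\alpha t^{-\theta}/48.\tag{18}$$
Let $A$ be the $N\times N$ biadjacency matrix, and set
$$K=\begin{pmatrix}A&t\,\mathrm{Id}\\ t\,\mathrm{Id}&0\end{pmatrix},$$
padded with zeros to size $n$. Then $\|K\|_1\le3Nt$. For any vertex sets $I,J$ of the graph, the marginals $(t\mathbf 1_I,t\mathbf 1_J)$ are allowed in (7). If $I,J$ are the endpoints of a subset $F$ of one induced matching, the problem splits into isolated entries, so
$$M_K(t\mathbf 1_I,t\mathbf 1_J)=|F|\,t^{1-\theta}.\tag{19}$$

Suppose $\widetilde K$ is $\delta$-accurate and $\mathrm{nnz}(\widetilde K)\le dn$. By (18), some matching has a subset $F$ of size at least $\alpha N/2$ on which $\widetilde K$ vanishes. Let $I,J$ be its endpoints. Let $T$, with marginals $r,q$, be the optimal plan of $\widetilde K$ at $(t\mathbf 1_I,t\mathbf 1_J)$. Whenever $T_{ij}>0$, (3) and the weighted arithmetic–geometric mean inequality give, for all $x_i,y_j>0$,
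$$\widetilde K_{ij}x_iy_j+\rho\frac{T_{ij}}{r_i}\,t\,x_i^{-1/\rho}+\rho\frac{T_{ij}}{q_j}\,t\,y_j^{-1/\rho}\ge(2\rho+1)T_{ij}.$$
Summing over a subrectangle $I_1\times J_2\subseteq I\times J$ shows that
$$M_{\widetilde K}(t\mathbf 1_{I_1},t\mathbf 1_{J_2})\ge T(I_1,J_2).$$

Color the edges of $F$ independently and uniformly with colors $1$ and $2$. Let $I_1$ be the rows of color $1$ and $J_2$ the columns of color $2$. The kernel $K$ vanishes on $I_1\times J_2$, so accuracy gives $T(I_1,J_2)\le\delta\|K\|_1$. Since $T$ vanishes on $F$, we have $\mathbb E\,T(I_1,J_2)=\|T\|_1/4$. Thus $\|T\|_1\le4\delta\|K\|_1$. Accuracy at the marginals in (19) now gives
$$\alpha Nt^{1-\theta}/2\le5\delta\|K\|_1\le15\delta Nt,$$
which contradicts (18).

For encodings, let $m\ge\alpha Nt\ge2dn$ be the number of edges. By the Gilbert–Varshamov bound, there are $2^{\Omega(m)}$ subgraphs that pairwise differ in at least $m/4$ edges. Form a kernel from each as above. Any two subgraphs differ in at least $\alpha N/4$ edges of some matching. One of them therefore contains a subset $F$ of that matching, with $|F|\ge\alpha N/8$, that the other entirely lacks. By (18) and (19), their values differ by more than $6\delta Nt$. They must have different encodings, so $\Omega(dn)$ bits are needed. ∎

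*Proof of Theorem 4(ii) and (iii).* Fischer et al. (2002) construct, for all large $N$, an $(N,t,\alpha)$-graph with $t\ge N^{c_0/\log\log N}$, where $\alpha,c_0>0$ are absolute constants; see also Goel et al. (2012). Lemma 9 with $N=\lfloor n/2\rfloor$ gives (ii).

For (iii), Behrend (1946) gives, for every $t\ge2$, a set $Y\subseteq\{1,\dots,t\}$ with no nontrivial three-term arithmetic progression and $|Y|\ge te^{-C_0\sqrt{\log t}}$. For $x=1,\dots,t$, take the matching $\{(x+y,x+2y):y\in Y\}$. These matchings are edge-disjoint. They are induced, since an edge $(x+y,x+2y')$ requires $2y'-y\in Y$, and hence $y=y'$.

This is a $(3t,t,\alpha)$-graph with $\alpha=e^{-C_0\sqrt{\log t}}/3$. Choose $t=\lceil de^{C_1\sqrt{\log d}}\rceil$, with the absolute constant $C_1$ large enough that $t\ge8d/\alpha$. Lemma 9 gives (iii). ∎

*Proof of Theorem 4(i).* Let $K=\mathbf 1\mathbf 1^\top/n$ and $[n]=\{1,\dots,n\}$. Suppose $\widetilde K$ is $\delta$-accurate, with $\delta\le1/16$ and $\mathrm{nnz}(\widetilde K)\le dn$. Let $T$ and $(u,v)$ be its optimal plan and scalings at $(\mathbf 1,\mathbf 1)$. Put $\Delta=T-K$, so that $|\Delta([n],[n])|\le\delta n$.

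For sets of sizes $|I|=\sigma n$ and $|J|=\tau n$, we have $M_K(\tau\mathbf 1_I,\sigma\mathbf 1_J)=K(I,J)$. Evaluate $\Phi_{\widetilde K}$ for these marginals at the restrictions of $u,v$ to $I,J$. By (3) and accuracy,
$$\Delta(I,J)+\rho\tau\,\Delta(I,[n])+\rho\sigma\,\Delta([n],J)\ge-(2\rho+1)\delta n.\tag{20}$$
Taking $J=[n]$, and then complementing $I$, yields
$$-2\delta n\le\Delta(I,[n])\le3\delta n.\tag{21}$$
The same holds for columns. As $\rho\le1/2$, (20) now gives $\Delta(I,J)\ge-5\delta n$ for all $I,J$. Consequently, $\sum_i|\Delta(\{i\},J)|\le13\delta n$ for every $J$, and $\|\Delta\zeta\|_1\le26\delta n$ for every sign vector $\zeta$. Averaging over $\zeta$ and using Khintchine's inequality with constant $\sqrt2$ gives
$$\sum_i\|\Delta_{i\cdot}\|_2\le37\delta n.$$

By (21), at most $4\delta n\le n/4$ rows of $T$ have sum below $1/2$. At least $n/2$ rows have at most $2d$ nonzero entries. So at least $n/4$ rows have both sum at least $1/2$ and at most $2d$ nonzero entries. On the support of such a row, $\Delta$ sums to at least $1/2-2d/n\ge1/4$. Hence $\|\Delta_{i\cdot}\|_2\ge1/(4\sqrt{2d})$ for these rows. It follows that $\delta\ge d^{-1/2}/840$. ∎

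### A.4 Proof of Proposition 5

Let $T$ be the optimal plan, with marginals $r,q$ and mass $M$. By (3), $\omega_{ij}=T_{ij}^\theta(r_iq_j)^{\rho\theta}\ge T_{ij}$, which is the upper bound of Li et al. (2023). Hölder's inequality gives
$$\sum_{ij}\omega_{ij}\le M^\theta\Big(\sum_{ij}\sqrt{r_iq_j}\Big)^{1-\theta}\le n^{1-\theta}M.$$
Lemma 8 therefore applies to $P=T/M$ with $s/n^{1-\theta}$ in place of $s$. Using it at the marginals $(r/M,q/M)$, the relative error is at most $\eta(s/n^{1-\theta})$ with probability at least $1-e^{-n}$. This tends to zero when $s/n^{2-\theta}\to\infty$.

Conversely, let $n=2N$ and $a=b=\mathbf 1$. Let $K$ be block diagonal with blocks $\mathbf 1\mathbf 1^\top/N$ and $\mathrm{Id}_N$, so that $M_K=2N$. By concavity, the first block has expected transported mass at most $N$ after sampling. Each diagonal entry of the second block is kept with probability $\pi\le s/N^{2-\theta}$, and then carries mass $\pi^{-\theta}$. Thus
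$$\mathbb EM_{\widetilde K}\le N+N\pi^{1-\theta}=(1/2+o(1))M_K$$
when $s=o(n^{2-\theta})$. The ratio cannot converge to one in probability. ∎

## References

Altschuler, J., Bach, F., Rudi, A., and Niles-Weed, J. (2019). Massively scalable Sinkhorn distances via the Nyström method. *NeurIPS*.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D., and Zhang, Q. (2016). On sketching quadratic forms. *ITCS*.

Bansal, N., Svensson, O., and Trevisan, L. (2019). New notions and constructions of sparsification for graphs and hypergraphs. *FOCS*.

Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26.

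Chizat, L., Peyré, G., Schmitzer, B., and Vialard, F.-X. (2018). Scaling algorithms for unbalanced optimal transport problems. *Mathematics of Computation*, 87.

Cohen, M., Musco, C., and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.

Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*.

Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains. *STOC*.

Goel, A., Kapralov, M., and Khanna, S. (2012). On the communication and streaming complexity of maximum bipartite matching. *SODA*.

Hsieh, I., Kundu, S. S., Vercauteren, T., and Dorent, R. (2026). SinkSLOT: Sinkhorn via sparse lifted optimal transport. arXiv:2608.28262.

Lau, L. C., Wang, R., and Zhou, H. (2025). Spectral sparsification by deterministic discrepancy walk. *SOSA*.

Li, M., Yu, J., Li, T., and Meng, C. (2023). Importance sparsification for Sinkhorn algorithm. *Journal of Machine Learning Research*, 24.

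Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28.

Ouyang, X., Jiang, X., Lv, J., Zhang, J., and Meng, C. (2026). The missing certificate: Sparse Sinkhorn for semi-relaxed optimal transport. arXiv:2612.10410.

Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46.

Ruzsa, I. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18.

Schmitzer, B. (2019). Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM Journal on Scientific Computing*, 41.

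Ye, F. X.-F., Lim, Y. C. F., Wang, N., and Wertheimer, D. (2026). FlashSinkhorn 2: Block-sparse entropic optimal transport. arXiv:2610.02395.
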